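# CLOSING NUMBERS OF LINEAR CLASSIFIERS WITH INFINITELY MANY MARGINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The closing number, a proxy for open space risk, is the least number of classifiers whose intersection has finite positive volume. In $\mathbb{R}^n$ it is $n+1$ for halfspaces and $n$ for linear classifiers with finitely many margins. We determine its possible values when there are infinitely many margins and label flipping is allowed. As functions of $n$, the closing numbers that occur are exactly the strictly increasing subadditive sequences of positive integers and the constant $\infty$. With at most $T^{\beta+o(1)}$ margins in $[-T,T]$, where $0\le\beta<1$, the only further restriction is the upper bound $2\lfloor n/(1-\beta)\rfloor+2$. For locally finite families of margins, we also prove that the closing number is a lower bound on the VC dimension. Finally, we give an explicit class with infinitely many margins, VC dimension $O(n\log n)$ and closing number $2n+2$, twice that of halfspaces.

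## 1 INTRODUCTION

A detector of unseen anomalies should accept only a limited part of its input space. Scheirer et al. (2013) formalized this requirement as open space risk. Lau et al. (2023) introduced closing numbers to count the neurons needed to accept a finite volume, and showed that one margin needs fewer than a halfspace does. Lau et al. (2024) then allowed a linear classifier to test membership in any fixed set $S\subseteq\mathbb{R}$. They observed that the closing number stays at $n$ for any finite number of margins, and concluded that margins add expressivity while keeping the advantage over halfspaces. Their most expressive examples have infinitely many margins, a case that their closing number result does not cover.

We determine how far that result extends. The value $n$ persists exactly when $S$ or its complement has finite positive measure. Beyond this, the closing number obeys two elementary rules, which come from taking products and slices. Our main construction shows that there are no other rules: a single set $S$ can be given any sequence of closing numbers that obeys them, in all dimensions at once. We also find the exact exponent at which the number of margins must grow to produce a given sequence.

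We then relate closing numbers to expressivity. A large closing number forces a large VC dimension. On the other hand, infinitely many margins need not force infinite VC dimension, and a learnable class can need twice as many neurons as halfspaces do.

## 2 COUNTING MARGINS TO COUNT NEURONS

**Classification** For a fixed measurable $S\subseteq\mathbb{R}$, the class $\mathcal{H}_S$ of Lau et al. (2024) consists of the hypotheses
$$x\mapsto \mathbb{I}_S(w^Tx+b)\quad\text{and}\quad x\mapsto \mathbb{I}_{\mathbb{R}\setminus S}(w^Tx+b),\qquad w\in\mathbb{R}^n,\ b\in\mathbb{R}.$$
We call hypotheses of the first kind *unflipped*. A *margin set* is a nonempty union of disjoint compact intervals of positive length, its *margins*, only finitely many of which meet any bounded set. Let $s(T)$ count the margins that meet $[-T,T]$. The *growth exponent* of the set is $\limsup_{T\to\infty}\log s(T)/\log T$.

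**Closing numbers** Let $c_S(n)$ be the least number of hypotheses in $\mathcal{H}_S$ whose positive regions in $\mathbb{R}^n$ intersect in finite positive volume. If no number suffices, set $c_S(n)=\infty$. With $\mathbb{N}=\{1,2,\dots\}$, call $f:\mathbb{N}\to\mathbb{N}$ *admissible* if
$$f(n)<f(n+1)\quad\text{and}\quad f(m+n)\le f(m)+f(n)\qquad\text{for all }m,n.$$

**Theorem 2.1.** *Let $0\le\beta\le1$ and $f:\mathbb{N}\to\mathbb{N}$. There is a margin set $S$ with growth exponent at most $\beta$ and $c_S=f$ if and only if $f$ is admissible and, when $\beta<1$,*
$$f(n)\le 2\left\lfloor \frac{n}{1-\beta}\right\rfloor+2\qquad\text{for all }n.\tag{1}$$
*In that case, for any nondecreasing unbounded $\omega:[1,\infty)\to[1,\infty)$, we can choose $S$ so that $s(T)\le\omega(T)T^\beta$ for all $T\ge1$, and so that for every $n$ some $f(n)$ unflipped hypotheses cut out a bounded region with nonempty interior.*

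**Corollary 2.2.** *As $S$ ranges over all measurable sets, the functions $c_S$ are exactly the admissible functions and the constant $\infty$. Each is attained by a margin set with growth exponent at most $1$. Moreover, $c_S(n)=n$ if and only if $S$ or its complement has finite positive measure.*

Table 1: Closing numbers in $\mathbb{R}^n$.

| Labeling set | Possible closing numbers | Source |
|---|---|---|
| Half-line | $n+1$ | Lau et al. (2023) |
| Finitely many margins | $n$ | Lau et al. (2024) |
| Growth exponent at most $\beta<1$ | admissible functions satisfying (1) | Theorem 2.1 |
| Any measurable set | admissible functions and $\infty$ | Corollary 2.2 |

For example, $n+\lceil\sqrt n\rceil$ and $2n+2$ both occur with $s(T)$ tending to infinity as slowly as we wish. For real $\gamma\ge1$, the least growth exponent that gives $\lceil\gamma n\rceil$ is $\max\{0,1-2/\gamma\}$.

These sets also bear on finitely many margins. If we keep only the margins that meet $[-T,T]$, the closing number drops to $n$. However, fix fewer than $c_S(n)$ hypotheses whose intersection has positive volume. After truncation, the volume of their intersection tends to infinity with $T$, because on each bounded set the truncated hypotheses eventually agree with the original ones.

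**Expressivity** Exchanging the roles of weights and data turns a failure to close into shattering:

**Theorem 2.3.** *For every margin set $S$, the class $\mathcal{H}_S$ on $\mathbb{R}^n$ satisfies $VCdim(\mathcal{H}_S)\ge c_S(n)$. The unflipped hypotheses alone satisfy the same bound.*

The number of margins gives no such lower bound. Put $T_j=2^{2^j}$ and $\sigma_j=\lfloor\log_2 j\rfloor \bmod 2$ for $j\ge1$. Label a non-integer $y$ by $\sigma_j$ if $T_j<|y|<T_{j+1}$, and by $0$ if $|y|<T_1$. Then reverse the label on every interval $(2T_j,2T_j+1)$. Let $S_\star$ be the closure of the points labeled $1$. It is a margin set with $s(T)=O(\log\log T)$.

**Theorem 2.4.** *There is an absolute constant $C$ such that, for every $n$,*
$$c_{S_\star}(n)=2n+2\le VCdim(\mathcal{H}_{S_\star})\le Cn\log(n+1).$$

By Theorem 2.1, this closing number is the largest possible at growth exponent $0$. Lau et al. (2024) state the lower bound $2n+2+s$ for the VC dimension with $s$ margins. Theorem 2.4 shows that, at $s=\infty$, this bound does not hold for every fixed $S$. Proofs are in Appendices A–C, and Appendix D discusses earlier work.

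## 3 CONCLUSION

We classified the closing numbers of $S$-membership separators, both in general and under each bound on the growth exponent of the margins. The advantage over halfspaces holds exactly when one of the two labels occupies finite positive length. It can be reversed even for a learnable class. We leave open whether a margin set with finite VC dimension in every $\mathbb{R}^n$ can have closing number above $2n+2$.

## A BACKGROUND ON CLOSING NUMBERS

Write $S^1=S$ and $S^0=\mathbb{R}\setminus S$. A *system* $\Lambda$ of size $k$ on $\mathbb{R}^n$ is a list of affine functions $\ell_i(x)=w_i^Tx+b_i$ with labels $\varepsilon_i\in\{0,1\}$, for $i\in[k]=\{1,\dots,k\}$. Its *region* is
$$R_S(\Lambda)=\{x:\ \ell_i(x)\in S^{\varepsilon_i}\text{ for all }i\}.$$
The system is *closing* if its region has finite positive volume. Thus $c_S(n)$ is the least size of a closing system on $\mathbb{R}^n$. For $I\subseteq[k]$, let $\operatorname{rank}(I)$ be the rank of $(w_i)_{i\in I}$.

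**Lemma A.1.** *For measurable $S$, the function $c_S$ is admissible or identically $\infty$.*

*Proof.* Closing systems on $\mathbb{R}^m$ and $\mathbb{R}^n$ combine into one on the product, so $c_S(m+n)\le c_S(m)+c_S(n)$.

A closing system on $\mathbb{R}^{n+1}$ contains a nonconstant $\ell_i$. By Fubini's theorem, some level hyperplane of $\ell_i$ meets the region in finite positive $n$-dimensional volume. Constraint $i$ holds on this entire hyperplane and can be dropped there. Hence $c_S(n)\le c_S(n+1)-1$.

If any value is finite, the second inequality makes $c_S(1)$ finite, and the first then makes every value finite. ∎

In particular, $c_S(n)=n$ is equivalent to $c_S(1)=1$, which says that $S$ or its complement has finite positive measure. This proves the last claim of Corollary 2.2.

## B PROOF OF THE CLASSIFICATION OF CLOSING NUMBERS

We prove Theorem 2.1 and the rest of Corollary 2.2.

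### B.1 NECESSITY

By Lemma A.1, only (1) remains. Suppose that the growth exponent is at most $\beta<1$. Put $m=\lfloor n/(1-\beta)\rfloor+1$, and choose $\beta'\in(\beta,1)$ with $m(1-\beta')>n$.

For a small fixed $\delta>0$, the set
$$E=\{y:\ y\in S,\ y+\delta\notin S\}$$
has an interior point $b$. Every point of $E$ is within $\delta$ of the right end of its margin. So $E\cap[-T,T]$ has measure at most $\delta s(T)=O(T^{\beta'})$ for $T\ge1$.

Draw $w_1,\dots,w_m$ independently and uniformly from $[-1,1]^n$. The set
$$R=\{x:\ w_i^Tx+b\in E\text{ for all }i\}$$
is the region of a system of size $2m$, and it contains a neighborhood of $0$. For $\|x\|_\infty\ge1$, the variable $w_i^Tx+b$ has density at most $1/(2\|x\|_\infty)$ and absolute value at most $n\|x\|_\infty+|b|$. Therefore
$$\mathbb{P}(x\in R)=O\big(\|x\|_\infty^{-m(1-\beta')}\big).$$
This is integrable at infinity. So $R$ has finite volume almost surely, and $c_S(n)\le2m$.

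### B.2 REDUCTION TO SPARSE SYSTEMS

For the rest of Appendix B, fix $\beta$, $\omega$ and an admissible $f$ that satisfies (1) if $\beta<1$. When $\beta=1$, we also allow $f\equiv\infty$. If $f(1)=1$, then $f(n)=n$ and $S=[-1,1]$ works. So assume $f(1)\ge2$.

We build $S$ from blocks at rapidly increasing scales. Each block adds volume to some of the systems that must not close. In each dimension, one designated system of size $f(n)$ gains nothing from all but finitely many blocks.

Call a nonempty system, in any dimension, *sparse* if its affine functions are nonconstant and pairwise distinct, and
$$|I|<f(\operatorname{rank}(I))\qquad\text{for every nonempty }I\subseteq[k].$$

**Lemma B.1.** *Let $S$ be a margin set. If every sparse system has a region of infinite volume, then $c_S\ge f$.*

*Proof.* Take a system on $\mathbb{R}^n$ of size less than $f(n)$ whose region $R$ has positive volume. Repeated affine functions must carry equal labels, so we may delete repetitions.

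Call $i$ *active* on a subspace $V$ if $w_i$ is not orthogonal to $V$, and let $k(V)$ count the active indices. Among nonzero subspaces with $k(V)<f(\dim V)$, choose one of least dimension $r$. There is at least one such subspace, namely $\mathbb{R}^n$.

Let $I$ be a nonempty set of active indices whose linear parts have rank $\rho$ on $V$. We claim that $|I|<f(\rho)$. This is immediate if $\rho=r$. Otherwise, their common kernel $V'\subset V$ has dimension $r-\rho\in[1,r-1]$. Minimality and subadditivity give
$$f(r-\rho)+|I|\le k(V')+|I|\le k(V)<f(r)\le f(r-\rho)+f(\rho),$$
which proves the claim. (For $f\equiv\infty$ we have $r=1$, so only the first case occurs.)

For almost every $x\in R$, the numbers $\ell_i(x)$ are pairwise distinct. For such $x$, the inactive constraints hold throughout $x+V$. The active constraints, if there are any, form a sparse system on $x+V$. Thus $R\cap(x+V)$ has infinite $r$-dimensional volume. By Fubini's theorem, this happens for a set of cosets of positive measure, so $R$ has infinite volume. ∎

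We will need compact families of sparse systems. Divide the indices of a system into *groups* on which $w_i$ is constant, with different groups having different weight vectors. Write $w_g$ for the vector of group $g$. The *type* of a system records its dimension, size, labels and groups.

There are countably many types. Rank is lower semicontinuous and $f$ is nondecreasing. Hence the sparse systems of one type form an open subset of the Euclidean space with coordinates $(w_g)_g$ and $(b_i)_i$. In particular, they form a countable union of compact sets.

### B.3 THE DESIGNATED SYSTEMS

For finite $f$, the function $e(n)=f(n)-n$ is positive and nondecreasing. Choose an $e(n)\times f(n)$ matrix $M_n$ whose entries are algebraically independent over $\mathbb{Q}$. If we sum its columns over $q$ disjoint nonempty sets, the resulting $q$ vectors still have algebraically independent entries. They therefore have rank $\min\{q,e(n)\}$.

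The designated system in dimension $n$ consists of the $f(n)$ coordinate functions on $\ker M_n\cong\mathbb{R}^n$, all with label $1$.

Call $P\subseteq\mathbb{R}\setminus\{0\}$ *$N$-free* if $M_nz\ne0$ for every $n\le N$ and every nonzero $z\in(P\cup\{0\})^{f(n)}$. By continuity, a finite $N$-free set has an $N$-free neighborhood. For $f\equiv\infty$ there are no matrices, and every subset of $\mathbb{R}\setminus\{0\}$ counts as $N$-free.

**Lemma B.2.** *For every sparse system and every $N$, there is a vector $v$ such that the numbers $w_g^Tv$ are distinct for distinct groups and form an $N$-free set.*

*Proof.* Put $w_0=0$. Fix $n\le N$ and a map $\pi:[f(n)]\to\{0,\dots,k\}$ that is not identically zero. Let $I$ be its set of nonzero values, and let $m_i$ be the sum of the columns of $M_n$ indexed by $\pi^{-1}(i)$. Consider the linear map
$$v\mapsto M_n\big(w_{\pi(t)}^Tv\big)_{t\in[f(n)]}=\sum_{i\in I}(w_i^Tv)\,m_i.$$

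Suppose that it vanishes identically. Then the matrix with columns $(m_i)_{i\in I}$ has a kernel of dimension at least $\rho=\operatorname{rank}(I)\ge1$. Its rank is $\min\{|I|,e(n)\}$, so $|I|\ge\rho+e(n)$. Since $|I|\le n+e(n)$, we have $\rho\le n$. Hence $|I|\ge\rho+e(\rho)=f(\rho)$, which contradicts sparsity.

The kernels of these maps are thus finitely many proper subspaces. Choose $v$ outside them, and also outside the hyperplanes $w_g^Tv=0$ and $(w_g-w_{g'})^Tv=0$ for $g\ne g'$. ∎

### B.4 A PERIODIC SET FOR MIXED LABELS

Two functions in one group can carry opposite labels. To satisfy both, a block needs fine structure. The next lemma supplies it at a cost that does not depend on the scale of the block.

**Lemma B.3.** *Let $U$ be a compact set of sparse systems of one type, with size $k$ and dimension $r$. Let $B\subset\mathbb{R}^r$ be the open ball of volume $2^{k+1}$ about $0$. There is a closed periodic set $F$, consisting of finitely many intervals per period, such that*
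$$\operatorname{Vol}\big(R_F(\Lambda)\cap(x+B)\big)\ge1\qquad\text{for all }\Lambda\in U,\ x\in\mathbb{R}^r.$$

*Proof.* Choose $\Pi>0$ larger than every $|b_i-b_j|$ that occurs in $U$. Let $\langle y\rangle\in[0,\Pi)$ be the remainder of $y$ modulo $\Pi$, and put $\varphi(y)=\exp(\langle y\rangle^3)$. For $\lambda\in\mathbb{N}$, let $F_\lambda$ be the closure of $\{y:\sin(\lambda\varphi(y))\ge0\}$. It has finitely many intervals per period.

Suppose that every $F_\lambda$ fails, for a system $\Lambda^\lambda$ and a point $x^\lambda$. Pass to a subsequence along which $\Lambda^\lambda\to\Lambda\in U$ and $\langle\ell_i^\lambda(x^\lambda)\rangle\to d_i$ for every $i$. Put $u_i(z)=w_i^Tz+d_i$. If $i\ne j$ and $w_i=w_j$, then $i$ and $j$ share a group throughout $U$, so
$$d_i-d_j\equiv b_i-b_j\not\equiv0\pmod\Pi.$$
The hyperplanes $u_i\in\Pi\mathbb{Z}$ cut $B$ into finitely many open cells. On each cell, the $\langle u_i\rangle$ are therefore pairwise distinct nonconstant affine functions.

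Two such functions $u,u'$ have $u^3-u'^3=(u-u')(u^2+uu'+u'^2)$ nonconstant. Exponentials of real polynomials with pairwise nonconstant differences are linearly independent on every open set. Indeed, a linear relation extends analytically to $\mathbb{R}^r$, and one of its terms dominates the rest along a generic ray. So $1,\varphi\circ u_1,\dots,\varphi\circ u_k$ are linearly independent on each cell.

Fix a nonzero $h\in\mathbb{Z}^k$, and put
$$\psi=\sum_i h_i\,\varphi\circ u_i,\qquad \psi_\lambda(z)=\sum_i h_i\,\varphi\big(\ell_i^\lambda(x^\lambda+z)\big).$$
On each cell, $\psi$ is analytic and nonconstant. Hence the points of the cells at which $\nabla\psi\ne0$ form an open set $\Omega$ of full measure in $B$. On compact subsets of $\Omega$, we have $\psi_\lambda\to\psi$ in $C^2$. For smooth $\chi$ with compact support in $\Omega$ and large $\lambda$, integration by parts gives
$$\left|\int\chi\,e^{\mathrm{i}\lambda\psi_\lambda}\right|\le\frac1\lambda\int\left|\operatorname{div}\frac{\chi\nabla\psi_\lambda}{\|\nabla\psi_\lambda\|^2}\right|=O(1/\lambda).$$
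Such functions $\chi$ approximate $\mathbb{I}_B$ in $L^1$, so $\int_Be^{\mathrm{i}\lambda\psi_\lambda}\to0$.

Now let $z$ be uniform on $B$, and consider the vector $\big(\lambda\varphi(\ell_i^\lambda(x^\lambda+z))\big)_{i\in[k]}$ modulo $2\pi$. We have shown that all nonconstant Fourier coefficients of its law tend to zero. The law therefore tends to the uniform law on the torus (Weyl's criterion). The required signs of the $k$ sines then occur on a set whose volume tends to $2^{-k}\operatorname{Vol}(B)=2$. This contradicts the assumed failure. ∎

### B.5 ONE BLOCK

We use the Rado–Horn theorem (Horn, 1955; Rado, 1962): a finite family of vectors can be partitioned into $q$ linearly independent subfamilies, possibly empty, if and only if each subfamily $I$ satisfies $|I|\le q\operatorname{rank}(I)$.

**Lemma B.4.** *Let $\Lambda_0$ be sparse and $N\in\mathbb{N}$. There are a neighborhood $U$ of $\Lambda_0$ among the sparse systems of its type, a nonempty compact $N$-free set $P$, and a constant $C$ with the following property. For arbitrarily large $T$, there is a disjoint union $G\subseteq TP$ of at most $CT^\beta$ compact intervals of positive length such that*
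$$\operatorname{Vol}\{x\in R_G(\Lambda):\ \ell_i(x)\in TP\text{ for all }i\}\ge1\qquad\text{for all }\Lambda\in U.\tag{2}$$

*Proof.* **Windows.** Take $v$ from Lemma B.2, and let $a_g$ be the value of $w_g^Tv$ at $\Lambda_0$. Choose $\eta>0$ so small that the intervals $P_g=[a_g-2\eta,a_g+2\eta]$ are disjoint and their union $P$ is $N$-free.

**Independent sets.** Call a group *mixed* if it carries both labels. Consider a nonempty set $J$ of mixed groups whose vectors have rank $\rho$ at $\Lambda_0$. It contains at least $2|J|$ indices. If $\beta<1$, sparsity and (1) give
$$2|J|<f(\rho)\le2\lfloor\rho/(1-\beta)\rfloor+2.$$
Hence $\rho/|J|\ge1-\beta$, which also holds trivially for $\beta=1$.

Write the minimum of $\rho/|J|$ over all such $J$ as $p/q$, with positive integers $p\le q$. Apply the Rado–Horn theorem to $p$ copies of each mixed $w_g$. We obtain sets $J_1,\dots,J_q$ of mixed groups such that each $J_t$ has linearly independent vectors and each mixed group belongs to exactly $p$ of the sets. If there are no mixed groups, take $p=q=1$ and $J_1=\emptyset$.

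Choose a compact neighborhood $U$ of $\Lambda_0$ on which every $J_t$ stays independent and $|w_g^Tv-a_g|\le\eta$ for all $g$. The matrices with rows $(w_g^T)_{g\in J_t}$ then have right inverses that are uniformly bounded over $U$. Let $B$ and $F$ be given by Lemma B.3.

**Rounding.** Let $\tau\ge2$ be an integer and $T=L\tau^q$, where $L>0$ will be fixed shortly. Given $\Lambda\in U$, start at $Tv$. For $t=q,q-1,\dots,1$ in turn, move the current point by $O(\tau^t)$ so that its inner product with every $w_g$, $g\in J_t$, lies in $\tau^t\mathbb{Z}$. The bounded right inverses make this possible. Call the final point $x_\Lambda$.

All the moves together have length $O(\tau^q)$, and those after step $t$ have total length $O(\tau^{t-1})$. So there is a constant $C_1>0$, independent of $\Lambda$, $\tau$ and $L$, such that for all $x\in x_\Lambda+B$ and all $i$ in a group $g$,
$$|\ell_i(x)-Tw_g^Tv|\le C_1\tau^q,\tag{3}$$
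$$\operatorname{dist}(\ell_i(x),\tau^t\mathbb{Z})\le C_1\tau^{t-1}\quad\text{whenever }g\in J_t.\tag{4}$$
Fix $L=C_1/\eta$. Then (3) gives $\ell_i(x)\in TP_g$.

**Counting.** For a mixed group $g$, let
$$Y_g=\{y\in TP_g:\ \operatorname{dist}(y,\tau^t\mathbb{Z})\le C_1\tau^{t-1}\text{ whenever }g\in J_t\}.$$
This set does not depend on $\Lambda$. Call the intervals $[z\tau^t,(z+1)\tau^t]$, $z\in\mathbb{Z}$, *$t$-intervals*. The window $TP_g$ is covered by $O(1)$ $q$-intervals. Each $t$-interval splits into $\tau$ many $(t-1)$-intervals, and if $g\in J_t$, at most $2C_1+2$ of these meet $Y_g$. This saving occurs for $p$ values of $t$. Hence $Y_g$ is covered by a union $D_g$ of
$$O(\tau^{q-p})=O(T^{1-p/q})=O(T^\beta)$$
closed unit intervals.

**The block.** Inside the window $TP_g$, define $G$ to be:

- the whole window, if all labels in $g$ are $1$;
- empty, if all labels in $g$ are $0$;
- $TP_g\cap D_g\cap F$ with its isolated points deleted, if $g$ is mixed.

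Since $F$ does not depend on $T$, the set $G$ has $O(T^\beta)$ components.

Fix $\Lambda\in U$. On $x_\Lambda+B$, every constraint from an unmixed group holds. For $i$ in a mixed group $g$, (4) gives $\ell_i(x)\in Y_g\subseteq D_g$. So $\mathbb{I}_G(\ell_i(x))=\mathbb{I}_F(\ell_i(x))$ for almost every $x\in x_\Lambda+B$. Lemma B.3 now gives (2). ∎

### B.6 ASSEMBLING THE SET

Choose nonempty compact sets $Q_1,Q_2,\dots$ of sparse systems, each of a single type, so that every sparse system belongs to infinitely many of them. This is possible by the last paragraph of Section B.2. Cover $Q_N$ by finitely many neighborhoods from Lemma B.4 with parameter $N$, and list all the resulting data as $(U_j,P_j,N_j)_{j\ge1}$. Then $N_j\to\infty$, and every sparse system lies in infinitely many $U_j$.

We choose scales $T_j$ and blocks $G_j\subseteq T_jP_j$ recursively. (These scales are unrelated to those defining $S_\star$.) Let $r_j$ be the largest absolute value in $[-1,1]\cup\bigcup_{i<j}T_iP_i$, and let $t_j$ be the smallest absolute value in $T_jP_j$. Take $T_j$ so large that:

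1. $t_j>r_j+1$.
2. The set $[-1,1]\cup G_1\cup\dots\cup G_j$ has at most $\omega(t_j)t_j^\beta$ components.
3. If $f$ is finite, then $M_n(T_jz+z')\ne0$ whenever $n\le N_j$, $z\in(P_j\cup\{0\})^{f(n)}$ is nonzero, and $\|z'\|_\infty\le r_j$.

Condition 2 can be met because, for fixed $j$, the number of components is $O(t_j^\beta)$, while $\omega\to\infty$. For condition 3, the eligible $z$ form a compact set on which $M_nz\ne0$, so $\|M_nz\|$ is bounded away from zero.

Put
$$S=[-1,1]\cup\bigcup_{j\ge1}G_j.$$
By condition 1, $S$ is a margin set, the sets $T_jP_j$ are disjoint, and $S\cap T_jP_j=G_j$. Condition 2 gives $s(T)\le\omega(T)T^\beta$ for $t_j\le T<t_{j+1}$. For $1\le T<t_1$, we have $s(T)=1$.

**Lower bound.** By (2), the region of a sparse system contains a piece of volume at least $1$ for each $U_j$ that contains the system. These pieces are disjoint, since $\ell_1$ maps them into different sets $T_jP_j$. The region thus has infinite volume, and Lemma B.1 gives $c_S\ge f$.

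**Upper bound.** Suppose that $f$ is finite. The region of the designated system is $\ker M_n\cap S^{f(n)}$, which contains a neighborhood of $0$ in $\ker M_n$. Let $y$ be a point of this region with some coordinate outside $[-1,1]$, and let $G_j$ be the last block that contains a coordinate of $y$. Then $y=T_jz+z'$, with $z\in(P_j\cup\{0\})^{f(n)}$ nonzero and $\|z'\|_\infty\le r_j$. Condition 3 forces $N_j<n$, which holds for only finitely many $j$. The region is therefore bounded, and $c_S(n)\le f(n)$.

Taking $\omega(T)=1+\log T$ gives growth exponent at most $\beta$. This proves Theorem 2.1. The case $\beta=1$, including $f\equiv\infty$, together with Lemma A.1 proves Corollary 2.2. ∎

## C CLOSING NUMBERS AND VC DIMENSION

### C.1 PROOF OF THEOREM 2.3

Let $0\le k<c_S(n)$ be an integer. We shatter $k+1$ points, one of which is the origin. Fix interior points $y_0$ of $S^0$ and $y_1$ of $S^1$.

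For $\varepsilon=(\varepsilon_0,\dots,\varepsilon_k)\in\{0,1\}^{k+1}$, let $O_\varepsilon$ be the set of tuples $(a_1,\dots,a_k)\in(\mathbb{R}^n)^k$ for which some $w$ satisfies
$$w^Ta_i+y_{\varepsilon_0}\in\operatorname{int}S^{\varepsilon_i}\qquad\text{for all }i\in[k].$$
This set is open. To see that it is dense, take any nonzero $a_1,\dots,a_k$, and consider the system $w\mapsto a_i^Tw+y_{\varepsilon_i}$ with labels $\varepsilon_i$. Its region contains a neighborhood of $0$. Since $k<c_S(n)$, the region has infinite volume.

The boundary of $S$ is countable. So there are arbitrarily long $w$ with $a_i^Tw+y_{\varepsilon_i}\in\operatorname{int}S^{\varepsilon_i}$ for all $i$. For such $w$, the points
$$a_i'=a_i+(y_{\varepsilon_i}-y_{\varepsilon_0})\frac{w}{\|w\|^2}$$
form a tuple in $O_\varepsilon$, and they tend to $a_i$ as $\|w\|\to\infty$.

The finitely many dense open sets $O_\varepsilon$ have a common element $(a_1,\dots,a_k)$. The points $0,a_1,\dots,a_k$ are then shattered by unflipped hypotheses. ∎

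### C.2 CLOSING NUMBER OF $S_\star$

Section B.1 with $\beta=0$ gives $c_{S_\star}(n)\le2n+2$. Conversely, take a system of size at most $2n+1$ whose region has positive volume. We show that the volume is infinite.

Discard the constant functions. Choose $x^*$ in the region so that no $\ell_i(x^*)$ is an integer. All boundary points of $S_\star$ are integers, so a ball $B$ about $x^*$ lies in the region. Some label $\varepsilon$ occurs at most $n$ times in the system.

**Case 1: the weights with label $\varepsilon$ do not span $\mathbb{R}^n$.** Choose $v\ne0$ orthogonal to them, scaled so that $|w_i^Tv|\le1/2$ for all $i$. Take a large $j$ with $\sigma_j=1-\varepsilon$.

On $B+T_{j+1}v$, the constraints with $w_i^Tv=0$ still hold. Every other constraint has label $1-\varepsilon$. Since $T_{j+1}=T_j^2$, it satisfies $2T_j+1<|\ell_i|<T_{j+1}$ on this ball, so it holds too. The region thus contains infinitely many disjoint translates of $B$.

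**Case 2: those weights form a basis.** After an affine change of coordinates, the functions with label $\varepsilon$ are $x_1,\dots,x_n$. There are arbitrarily large $j$ with $\sigma_j=\dots=\sigma_{j+n}=1-\varepsilon$. For such $j$, consider the points
$$x_h=2T_{j+h}+\theta_h,\qquad 0<\theta_h<1,\quad h\in[n].$$
They satisfy all the constraints with label $\varepsilon$.

Let $\ell$ have label $1-\varepsilon$, and let $h$ be the largest index at which it has a nonzero coefficient. As $j\to\infty$, the ratio $|\ell(x)|/T_{j+h}$ tends to a positive constant, uniformly in $\theta$. So, for large $j$,
$$2T_{j+h-1}+1<|\ell(x)|<T_{j+h+1}.$$
The constraint therefore holds unless $\ell(x)\in[2T_{j+h},2T_{j+h}+1]$, which requires $|\ell(x)-x_h|\le1$. If $\ell-x_h$ is nonconstant, its absolute value tends to infinity by the same estimate, so this does not happen.

The remaining functions have the form $x_h+b$, where $b\ne0$ because $x^*$ satisfies the system. For each $h$, let $b^+$ be the least positive offset and $-b^-$ the greatest negative offset. Set $b^+$ or $b^-$ to $\infty$ if there is no offset of that sign. All these constraints hold when
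$$\theta_h\in(0,1)\cap(1-b^+,b^-).$$
This interval is nonempty provided that $b^++b^->1$. If both are finite, the non-integers $x_h^*-b^-$ and $x_h^*+b^+$ have label $1-\varepsilon$. They therefore lie on opposite sides of the unit interval with integer endpoints that contains $x_h^*$, and the inequality follows.

The region thus contains infinitely many disjoint translates of one box of positive volume. Hence $c_{S_\star}(n)=2n+2$, and Theorem 2.3 gives the lower bound in Theorem 2.4.

### C.3 VC DIMENSION OF $S_\star$

Put $d=n+1$. Fix $m\ge d$ points $x_i$, and write $z_i=(x_i,1)$. For a parameter $\theta=(w,b)$, put $y_i=\theta^Tz_i$. We count the labelings obtained as $\theta$ varies.

Values with $|y_i|<4$ have label $0$. Every other value has a *level* $j=\lfloor\log_2\log_2|y_i|\rfloor$, which means that $T_j\le|y_i|<T_{j+1}$.

**Lemma C.1.** *There is a list of at most $(m+1)^d$ sets, each consisting of $O(m^3)$ levels and depending only on the points, such that for every $\theta$ some set on the list contains all but at most $2d$ of the levels that occur.*

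*Proof.* Consider only the indices with $|y_i|\ge4$; we may assume that there is one. Among the vectors $z_i/y_i$, choose a basis of their span with the largest volume, and let $K$ index it. There are at most $(m+1)^d$ possibilities for $K$.

Write $z_i=\sum_{k\in K}\alpha_{ik}z_k$. The coefficients depend only on the points and $K$. We have
$$\frac{z_i}{y_i}=\sum_{k\in K}\gamma_{ik}\frac{z_k}{y_k},\qquad\gamma_{ik}=\frac{\alpha_{ik}y_k}{y_i}.$$
Maximality and Cramer's rule give $|\gamma_{ik}|\le1$. Applying $\theta^T$ gives $\sum_k\gamma_{ik}=1$. We can therefore assign each $i$ to some $k\in K$ with $1/d\le|\gamma_{ik}|\le1$.

Among the indices assigned to a given $k$, let $i_0$ minimize $|y_{i_0}|$. For any $i$ assigned to $k$, put
$$\lambda=\log_2|y_i|,\qquad\lambda_0=\log_2|y_{i_0}|,\qquad a=\log_2|\alpha_{ik}/\alpha_{i_0k}|.$$
Then $2\le\lambda_0\le\lambda$ and $|\lambda-\lambda_0-a|\le\log_2d$.

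If $\lambda\le2\lambda_0$, the level of $y_i$ equals that of $y_{i_0}$ or exceeds it by one. Over all $k$, this accounts for at most $2d$ levels.

Otherwise, $\lambda/2<\lambda-\lambda_0<\lambda$. Then either $\lambda\le4\log_2d$ or $a/2<\lambda<4a$. The first alternative allows $O(d)$ fixed levels. The second allows at most four levels for each triple $(i,i_0,k)$, and these are determined by the points and $K$. Collecting them over all triples gives the set associated with $K$. ∎

Fix a set on the list, and adjoin $2d$ unspecified levels. For each unspecified level $j$, treat $T_j$ and $T_{j+1}$ as free real variables, and treat $\sigma_{j-1}$ and $\sigma_j$ as free bits (with $\sigma_0=0$). For any $\theta$ covered by this set, the labels are determined by the bits and by the signs of
$$y_i\pm T_j,\qquad y_i\pm T_{j+1},\qquad y_i-2T_j,\qquad y_i-2T_j-1,$$
where $j$ runs over the listed and unspecified levels.

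These are $O(m^4)$ affine functions of $5d$ real variables. Any $L$ affine functions of $D$ variables have at most $\sum_{t\le D}2^t\binom Lt\le(2L+1)^D$ sign patterns, by the standard count of faces in a hyperplane arrangement. Including the flip, the number of labelings is at most
$$2\,(m+1)^d\,2^{4d}\,\big(O(m^4)\big)^{5d}=m^{O(d)}.$$
If the points are shattered, then $2^m\le m^{O(d)}$, so $m=O(d\log d)$. This completes the proof of Theorem 2.4. ∎

## D RELATED WORKS

The closest works are Lau et al. (2023), who computed the closing numbers $1$, $n$ and $n+1$ for radial, single-margin and halfspace classifiers, and Lau et al. (2024), who defined $\mathcal{H}_S$ and treated finitely many margins. We know of no published determination of the closing numbers for infinitely many margins.

Our construction has relatives in the study of patterns in subsets of the line. Davies et al. (1960) built very small sets that contain a copy of every finite set. Satisfying different constraints at different scales, as in our rounding step, is an idea from that line of work. We use the Rado–Horn theorem to schedule the constraints so that the exponent is optimal. In the opposite direction, Keleti (2008) built sets of full dimension that avoid prescribed three-point patterns, and Kolountzakis & Papageorgiou (2025) built large unbounded sets that avoid affine copies of prescribed slowly growing sequences. Theorem 2.1 needs containment and avoidance in the same set: the designated systems must stay bounded while all sparse systems, an uncountable family, acquire infinite volume. Lemma B.3 uses the standard combination of non-stationary phase and Weyl's criterion.

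Shattering an open dense set of configurations, as in Appendix C.1, was studied by Sontag (1997), who bounded the size of such configurations by the number of parameters for suitably definable classes. Bounding VC dimension by counting sign patterns follows Goldberg & Jerrum (1995), and the largest-volume basis in Lemma C.1 is the classical device behind Auerbach's lemma. For lacunary sets such as $2^{\mathbb{Z}}$, finiteness of the VC dimension also follows from model theory (Günaydın & Hieronymi, 2011). Our argument for $S_\star$ is direct and gives the dependence on $n$.
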